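# ON THE MANIFOLD STRUCTURE OF STATIONARY SOLUTIONS OF MULTIPARAMETRIC NONLINEAR POSITIVE SEMIDEFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract** We study nonlinear positive semidefinite programs with $C^2$ data and any number $d$ of parameters, without assuming unique multipliers. We prove that the Fritz John solutions at which the equality gradients are independent and a regular value condition holds form a topological $d$-manifold. Its boundary consists of the points that violate the Mangasarian-Fromovitz condition. This manifold is homeomorphic to the corresponding set of solution-multiplier pairs, and its local structure persists under finite dimensional $C^2$ deformations of the data. The same holds when the semidefinite cone is replaced by any closed semialgebraic convex set with interior points. For $C^{d+2}$ data the regular value condition holds after almost every affine perturbation.

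**Keywords:** Nonlinear programming, semidefinite programming, parametric optimization, stability

## 1. Introduction

We begin with the programs to be studied. The following notation is used throughout:

- $S(n)$, $S_+(n)$: the real symmetric $n\times n$ matrices, and the positive semidefinite ones,
- $S_{r,s}(n)$: the matrices in $S(n)$ having $r$ positive and $s$ negative eigenvalues,
- $V$: a Euclidean space with inner product $\bullet$,
- $K$: a closed convex subset of $V$ with a fixed interior point $X^\circ$,
- $\sigma(X)$: the normal cone of $K$ at $X$,
- $Z^+=\rho^+(Z)$: the point of $K$ nearest to $Z$, and $Z^-=Z-Z^+$,
- $\partial\psi(a)$: Clarke's generalized Jacobian of a Lipschitz map $\psi$ at $a$,
- $\mathbb B$: the closed unit ball of matrices in the operator norm,
- $P$: a smooth $d$-manifold without boundary, on which we compute in charts,
- $Q$: an open subset of $\mathbf R^e$, where $e=0$ is allowed.

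For $C^2$ functions $f,h_1,\dots,h_\ell$ on $V\times P\times Q$ we consider

$$
\mathbf{Pro}(p,q)\quad\left\|\begin{array}{ll}\text{minimize}& f(X,p,q)\\ \text{subject to}& X\in K,\quad h_i(X,p,q)=0\quad(i=1,\dots,\ell).\end{array}\right. \tag{1}
$$

Here $p$ is the parameter, and $q$ describes a deformation of the whole family. Nonlinear positive semidefinite programs (NSDP) are the case $K=S_+(n)$. Classical nonlinear programs take this form after adding slack variables, with $K$ a product of a Euclidean space and copies of $S_+(1)$.

Matsumoto [15] studied strong stability of NSDP in the sense of Kojima [12]. He compared the set $\Xi$ of stationary solutions with the set $\Omega$ of solutions together with their multipliers. He showed that the projection $\chi:\Omega\to\Xi$ is a homeomorphism under a linear independence and transversality condition [15, Proposition 2.17]. That condition also underlies Sun's characterization of strong regularity [18]; see [14] for a recent development. In a parametric family, however, it fails at points that cannot be perturbed away, and $\chi$ then collapses whole convex sets of multipliers. We ask what $\Xi$ looks like in that case.

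For classical nonlinear programs, Kojima and Hirabayashi [13] proved that $\Xi$ is a topological manifold when $d=1$, under the Mangasarian-Fromovitz condition and a regular value condition. Hirabayashi, Shida and Shindoh [11] proved this for $d=2$. Schecter [16] treated general $d$ under an additional restriction on the rank of the active gradients. For generic smooth data without equality constraints, Günzel [10] showed that the closure of $\Xi$ is a manifold whose boundary is the violation set of the Mangasarian-Fromovitz condition. As far as we know, the statement under the regular value condition was not known for $d\ge3$. For semidefinite programs, solution trajectories with one parameter are classified in [3], and the KKT map is studied stratum by stratum in [2]. We know of no manifold theorem for NSDP that allows nonunique multipliers and general $d$.

We prove such a theorem, including the description of the boundary. It requires independent equality gradients, a pointwise regularity condition and a finite $C^2$ stratification of $K$ (Theorem 2.6). The regular value condition implies this regularity for products of semidefinite cones and for semialgebraic convex sets (Theorem 3.3).

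The main difficulty is topological. The set $\Xi$ is obtained from the manifold $\Omega$ by collapsing convex sets, and such a collapse can be wild. For example, $\mathbf R^3$ has a decomposition into straight segments and points whose quotient is not $\mathbf R^3$ [1]. We show that, over each of finitely many layers of $\Xi$, the multiplier sets can locally be made parallel. This allows us to apply Bing's shrinking method [7].

**Definition 1.1.** A stratification of $K$ is a partition of $K$ into finitely many embedded $C^2$ submanifolds $M_1,M_2,\dots$ of $V$ such that $M_1\cup\dots\cup M_i$ is closed for every $i$.

We assume from now on that a stratification is fixed. For $S_+(n)$ we take the manifolds $S_{r,0}(n)$, and for products we take products of strata. Every semialgebraic set has a stratification. So does every set definable in an o-minimal structure [8].

**Lemma 1.2.** *Let $M$ be the stratum containing $Z^+$, and let $\mathcal N$ be its normal bundle. Then $(Z^+,Z^-)\in\mathcal N$, and the map $\mathcal N\to V$, $(X,G)\mapsto X+G$, is a local $C^1$ diffeomorphism at this point. Let $\rho^\sharp$ be the $X$-component of the local inverse, and put $J^\sharp(Z)=D\rho^\sharp(Z)$. Then $\|J^\sharp(Z)\|\le1$, and $\rho^\sharp(Z')=Z'^+$ for all $Z'$ near $Z$ with $Z'^+\in M$.*

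*Proof:* The point $Z^+$ maximizes $X\mapsto Z^-\bullet X$ on $M$. Hence $Z^-$ is normal to $M$, and the second fundamental form satisfies $Z^-\bullet \mathrm{II}(\dot X,\dot X)\le0$. A tangent vector $(\dot X,\dot G)$ of $\mathcal N$ at $(Z^+,Z^-)$ therefore satisfies $\dot G\bullet\dot X=-Z^-\bullet\mathrm{II}(\dot X,\dot X)\ge0$. Thus
$$\|\dot X+\dot G\|^2\ge\|\dot X\|^2+\|\dot G\|^2,$$
which gives the invertibility and the norm bound. The last assertion holds because $(Z'^+,Z'^-)$ is a point of $\mathcal N$ near $(Z^+,Z^-)$ with sum $Z'$. ∎

**Definition 1.3.** Let $\mathcal D(Z)$ be the convex hull of all limits $\lim_k J_k$, where $Z_k\to Z$ and $J_k$ is either $J^\sharp(Z_k)$ or the derivative $D\rho^+(Z_k)$, when it exists.

The set $\mathcal D(Z)$ is compact and convex, contains $\partial\rho^+(Z)$, and is upper semicontinuous in $Z$. For $S_+(n)$ it equals $\partial\rho^+(Z)$, as Proposition 3.2 will show.

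## 2. Manifold Structure of the Regular Solutions of $\mathbf{Pro}(p,q)$

In this section we define regular solutions, state the main theorem and prove it. We write
$$z=(X,p,q),\qquad \mu=(\mu_0,\lambda)\in\mathbf R^{1+\ell},\qquad L(z,\mu)=\mu_0f(z)+\sum_{i=1}^{\ell}\lambda_ih_i(z).$$

**Definition 2.1.** A feasible point $z$ is a Fritz John solution if $D_XL(z,\mu)+G=0$ for some $(\mu,G)\ne0$ with $\mu_0\ge0$ and $G\in\sigma(X)$. It is a stationary solution if we can take $\mu_0>0$. The closed set of all Fritz John solutions is denoted by $\hat\Xi$.

**Condition 2.2.** The gradients $D_Xh_i(z)$ $(1\le i\le\ell)$ are linearly independent.

This condition is automatic when the equalities only define slack variables. The next one is the Mangasarian-Fromovitz condition.

**Condition 2.3.** Condition 2.2 holds, and some $U\in V$ satisfies $D_Xh_i(z)\bullet U=0$ for all $i$ and $G\bullet U<0$ for all nonzero $G\in\sigma(X)$.

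Under Condition 2.2, separation shows that Condition 2.3 fails exactly when $z$ has a Fritz John multiplier with $\mu_0=0$.

Fix a constant $\gamma>0$ and put $N=\dim V+\ell+1$. For $a=(Z,\mu,p,q)$ define

$$
\begin{aligned}
\phi(X,G,\mu,p,q)&=\big(D_XL(z,\mu)+G,\ \ h(z),\ \ \mu_0+G\bullet(X-X^\circ)-\gamma\big)\in\mathbf R^N,\\
\psi(a)&=\phi(Z^+,Z^-,\mu,p,q),\\
\hat\Omega&=\{a:\psi(a)=0,\ \mu_0\ge0\},\\
\chi(a)&=(Z^+,p,q).
\end{aligned}
$$

The last component of $\phi$ normalizes the multipliers.

**Lemma 2.4.** *Over the part of $\hat\Xi$ where Condition 2.2 holds, $\chi:\hat\Omega\to\hat\Xi$ is a proper surjection with convex fibers.*

*Proof:* If $K$ contains the ball of radius $r>0$ about $X^\circ$, then $G\bullet(X-X^\circ)\ge r\|G\|$ for $G\in\sigma(X)$. Condition 2.2 excludes $(\mu_0,G)=0$, so every multiplier can be normalized. Normalized multipliers satisfy $0\le\mu_0\le\gamma$ and $\|G\|\le\gamma/r$, and Condition 2.2 then bounds $\lambda$ locally. For fixed $z$, all conditions on $(G,\mu)$ are convex. ∎

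For $a=(Z,\mu,p,q)$, let $\mathcal J(a)$ be the set of linear maps
$$(\dot Z,\dot\mu,\dot p,\dot q)\mapsto D\phi(Z^+,Z^-,\mu,p,q)\,(J\dot Z,\ \dot Z-J\dot Z,\ \dot\mu,\dot p,\dot q),\qquad J\in\mathcal D(Z).$$
It is compact, convex and upper semicontinuous in $a$. We call a vector *vertical at $a$* if $\dot q=0$ and, in the case $\mu_0=0$, also $\dot\mu_0=0$.

**Definition 2.5.** A point $a\in\hat\Omega$ is regular if there is an $N$-dimensional subspace $E$ of vertical vectors on which every member of $\mathcal J(a)$ is injective. A solution $z\in\hat\Xi$ is regular if Condition 2.2 holds at $z$ and all points of $\hat\Omega$ over $z$ are regular. We denote the set of regular solutions by $\Xi$, and its preimage in $\hat\Omega$ by $\Omega$.

Regularity is an open condition in $\hat\Omega$. By Lemma 2.4, $\Xi$ is therefore open in $\hat\Xi$. From now on, fibers of $\chi$ are taken in $\hat\Omega$.

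**Theorem 2.6.** *Let $K$ be a stratified closed convex set with interior points, and let $f,h$ be of class $C^2$. Then the following hold.*

*(i) The map $\chi:\Omega\to\Xi$ is a limit, uniformly on compact sets, of homeomorphisms $\Omega\to\Xi$ that preserve $q$.*

*(ii) The set $\Xi$ is a topological manifold of dimension $d+e$ with boundary. Each point has a neighborhood that is homeomorphic, with $q$ preserved, to an open subset of $\mathbf R^d\times Q$ or of $\mathbf R^{d-1}\times[0,\infty)\times Q$.*

*(iii) The boundary of $\Xi$ consists exactly of the points of $\Xi$ that violate Condition 2.3. Its interior consists of the regular stationary solutions that satisfy Condition 2.3.*

The proof needs several lemmas. We say that a compact convex set $\mathcal J$ of matrices *controls* a map $\Psi$ at $a$ if, for every $\eta>0$,
$$\Psi(a')-\Psi(a'')\in(\mathcal J+\eta\mathbb B)(a'-a'')\quad\text{for all }a',a''\text{ near }a. \tag{2}$$
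Then $\Psi$ is Lipschitz near $a$, and $\partial\Psi(a)v\subset\mathcal Jv$ for every $v$.

Clarke's inverse function theorem [6, Theorem 7.1.1] says that a Lipschitz map between spaces of equal dimension, whose generalized Jacobians at a point are all nonsingular, has a Lipschitz local inverse. Applying it to $\Psi$ together with the quotient map by a subspace $E$ gives the following.

> $(\ast)$ Let $\Psi$ take values in $\mathbf R^N$, let $\Psi(a)=0$, and let $\mathcal J$ control $\Psi$ at $a$. If $\dim E=N$ and all members of $\mathcal J$ are injective on $E$, then near $a$ the set $\Psi^{-1}(0)$ is a Lipschitz graph over the quotient by $E$.

**Lemma 2.7.** *The set $\Omega$ has charts as in Theorem 2.6 (ii), and $\partial\Omega=\{a\in\Omega:\mu_0=0\}$.*

*Proof:* By the mean value theorem for generalized Jacobians [6, Proposition 2.6.5], $\mathcal J(a)$ controls $\psi$ at $a$. Apply $(\ast)$. The quotient by $E$ has dimension $d+e$. Since $E$ is vertical, the components of $q$ descend to independent linear functions on it. If $\mu_0=0$ at $a$, the same holds for the components of $(\mu_0,q)$. ∎

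The next lemma replaces one system of equations by another without moving their common solutions. It applies in any Euclidean space having $q$ and $\mu_0$ among its coordinates, and to any target dimension $N$.

**Lemma 2.8.** *Let $\Psi_0,\Psi_1$ be $\mathbf R^N$-valued maps defined near a compact set $\Lambda$ and vanishing on it. Suppose that at each $a\in\Lambda$ both maps are controlled by a set $\mathcal J_a$ whose members are injective on an $N$-dimensional vertical subspace $E_a$. Then there is a homeomorphism from a neighborhood of $\Lambda$ in $\Psi_0^{-1}(0)$ onto a neighborhood of $\Lambda$ in $\Psi_1^{-1}(0)$ that fixes the common zeros in its domain and preserves $q$ and the sign of $\mu_0$.*

*Proof:* For $a\in\Lambda$ choose $\eta>0$ so that all members of $\mathcal J_a+\eta\mathbb B$ are injective on $E_a$. Choose an open ball $U_a$ about $a$ on which (2) holds for both maps with this $\eta$. If $\mu_0\ne0$ at $a$, we also require $\mu_0\ne0$ on $U_a$. Then $E_a$ is vertical throughout $U_a$.

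For a Lipschitz function $\theta$ with values in $[0,1]$, put $\Psi_\theta=\Psi_0+\theta(\Psi_1-\Psi_0)$. We have
$$
\begin{aligned}
\Psi_\theta(a')-\Psi_\theta(a'')={}&(1-\theta(a'))\big(\Psi_0(a')-\Psi_0(a'')\big)+\theta(a')\big(\Psi_1(a')-\Psi_1(a'')\big)\\
&+\big(\theta(a')-\theta(a'')\big)(\Psi_1-\Psi_0)(a'').
\end{aligned}
$$
As $a',a''$ tend to a point $b\in\Lambda\cap U_a$, the last term is $o(\|a'-a''\|)$. Hence $\mathcal J_a+\eta\mathbb B$ controls $\Psi_\theta$ at $b$. By $(\ast)$, the zero set of $\Psi_\theta$ near $b$ is a graph over the quotient by $E_a$.

Take Lipschitz functions $\theta_1,\dots,\theta_m\ge0$ with compact supports in balls $U_{a_1},\dots,U_{a_m}$, whose sum is at most $1$ and equals $1$ near $\Lambda$. Let $N_j$ be the zero set of $\Psi_{\theta_1+\dots+\theta_j}$, with $N_0=\Psi_0^{-1}(0)$. Every common zero of $\Psi_0,\Psi_1$ lies in every $N_j$, and $N_m=\Psi_1^{-1}(0)$ near $\Lambda$.

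Near $b\in\Lambda\cap U_{a_j}$, the sets $N_{j-1}$ and $N_j$ are graphs over the same quotient. Sliding along $E_{a_j}$ therefore gives a germ at $b$ of a homeomorphism $N_{j-1}\to N_j$. This germ fixes $N_{j-1}\cap N_j$ and preserves $q$ and the sign of $\mu_0$. It is the identity if $b\notin\operatorname{supp}\theta_j$. At the points of $\Lambda\setminus U_{a_j}$ we use the identity germ.

By uniqueness in $(\ast)$, a representative of the germ at $b$ also represents the germs at nearby points of $\Lambda$. Since $\Lambda$ is compact, the germs patch to a local homeomorphism near $\Lambda$. It is the identity on $\Lambda$, so it is injective on a smaller neighborhood. Composing these $m$ homeomorphisms proves the lemma. ∎

We now divide $\Xi$ into layers. Let $X=x(\xi)$ be a local $C^2$ parametrization of a stratum $M$. For $z\in M\times P\times Q$ put
$$F(z,\mu)=\big(Dx(\xi)^TD_XL(z,\mu),\ \ h(z),\ \ \mu_0-D_XL(z,\mu)\bullet(X-X^\circ)-\gamma\big). \tag{3}$$
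This map is $C^1$ and affine in $\mu$. Let $B(z)=D_\mu F(z,\mu)$. The kernel of $B(z)$ does not depend on the parametrization.

**Definition 2.9.** Let $H=\{\mu:\mu_0=0\}$. For $z\in\Xi$ put
$$k(z)=\dim\ker B(z),\qquad k_0(z)=\dim(H\cap\ker B(z)).$$
Put $\beta(z)=0$ if Condition 2.3 holds at $z$, and $\beta(z)=1$ otherwise. A layer is the set of all $z\in\Xi$ with a given stratum $M_i\ni X$ and a given value of $k+k_0+\beta$.

The three functions are upper semicontinuous over each stratum, so each is locally constant on a layer. We number the finitely many layers $C_1,C_2,\dots$ by increasing $i$ and then by decreasing $k+k_0+\beta$. Every union $C_1\cup\dots\cup C_j$ is then closed in $\Xi$.

The following lemma is the main step. It makes the fibers over one layer parallel.

**Lemma 2.10.** *Let $\bar z$ belong to a layer $C$. There are complementary subspaces $W',W$ of $\mathbf R^{1+\ell}$, one of which lies in $H$, a locally compact set $Y\subset(V\times P\times Q)\times W'$, and a homeomorphism $\Theta$ from a neighborhood of $\chi^{-1}(\bar z)$ in $\psi^{-1}(0)$ onto an open set $\mathcal O\subset Y\times W$ with the following properties.*

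*(i) If $\Theta(a)=(y,t)$ and $y=(z(y),s)$, then $a$ and $z(y)$ have the same coordinate $q$, and $\mu_0$ has the sign of $s_0+t_0$.*

*(ii) For $z\in C$ near $\bar z$, we have $\Theta(\chi^{-1}(z))=\{y\}\times T(y)$, where $z(y)=z$ and $T(y)$ is compact and convex.*

*Proof:* Let $M$ be the stratum of $C$. By Lemma 2.4, the fibers over points near $\bar z$ lie in any prescribed neighborhood of $\chi^{-1}(\bar z)$. We construct $\Theta$ in four steps.

*Step 1: passing to a $C^1$ system.* The pairs $(Z^+,Z^-)$ arising from $\chi^{-1}(\bar z)$ form a compact set on which $(X,G)\mapsto X+G$ is injective. By Lemma 1.2, this map is a diffeomorphism on a neighborhood of that set in the normal bundle of $M$. Hence
$$\psi^\sharp(a)=\phi\big(\rho^\sharp(Z),\,Z-\rho^\sharp(Z),\,\mu,p,q\big)$$
is defined and $C^1$ near $\chi^{-1}(\bar z)$. It vanishes on the fibers over points of $C$ near $\bar z$. For $a\in\chi^{-1}(\bar z)$ we have $D\psi^\sharp(a)\in\mathcal J(a)$, so $\mathcal J(a)$ controls both $\psi$ and $\psi^\sharp$. Lemma 2.8 carries $\psi^{-1}(0)$ to $(\psi^\sharp)^{-1}(0)$ near $\chi^{-1}(\bar z)$ and fixes all these fibers.

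*Step 2: eliminating $G$.* Write $Z=X+G$, with $X\in M$ and $G$ normal to $M$. On $(\psi^\sharp)^{-1}(0)$ we have $G=-D_XL(z,\mu)$. Thus $a\mapsto(z,\mu)$ identifies this set with an open subset of $F^{-1}(0)$. The fiber over $z\in C$ becomes $\{z\}\times\Lambda(z)$, with $\Lambda(z)$ compact and convex.

The map $F$ is obtained by applying to $\psi^\sharp$ the surjective linear map
$$(u,v,w)\mapsto\big(Dx(\xi)^Tu,\ v,\ w-u\bullet(X-X^\circ)\big).$$
At a zero, the same relation holds between the derivatives. Hence, at each point of $\{\bar z\}\times\Lambda(\bar z)$, the restriction of $DF$ to the vertical vectors is surjective.

*Step 3: making the kernels constant.* Put $\bar B=B(\bar z)$ and $W=\ker\bar B$. Let $H'$ be a complement of $W\cap H$ in $H$, and let $\Pi$ be a linear projection onto $\bar BH'$. For $z$ near $\bar z$, the map $\Pi B(z):H'\to\bar BH'$ is invertible. Define
$$R(z)=I-\big(\Pi B(z)|_{H'}\big)^{-1}\Pi\,(B(z)-\bar B).$$
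Then $R$ is $C^1$, $R(\bar z)=I$, $R(z)$ preserves $\mu_0$, and $\Pi B(z)R(z)=\Pi\bar B$. We claim that
$$R(z)W=\ker B(z)\qquad(z\in C\text{ near }\bar z). \tag{4}$$

Let $\mu\in R(z)^{-1}\ker B(z)$, so that $\Pi\bar B\mu=0$. If $W\not\subset H$, then $W+H'$ is the whole space. If $W\subset H$, then $k(z)=k_0(z)$, so $\mu\in H=W+H'$. In both cases $\mu\in W+H'$, and therefore $\bar B\mu=\Pi\bar B\mu=0$. Since $k(z)=\dim W$, this proves (4).

Change variables by putting $\tilde F(z,\mu)=F(z,R(z)\mu)$. This preserves $q$, $\mu_0$, the set $\{\bar z\}\times\Lambda(\bar z)$ and the surjectivity found in Step 2. For $z\in C$ near $\bar z$, the map $\tilde F(z,\cdot)$ is invariant under translation by $W$. The fiber over $z$ is now given by the convex set $R(z)^{-1}\Lambda(z)$, which lies in one coset of $W$.

*Step 4: deforming to a product.* Let $W'=H'$ if $W\not\subset H$, and let $W'$ be any complement of $W$ otherwise. Let $\pi$ be the projection onto $W$ along $W'$. Choose $\bar\mu\in\Lambda(\bar z)$, with $\bar\mu_0=0$ if $\beta(\bar z)=1$. Define
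$$F_\tau(z,\mu)=\tilde F\big(z,\ \mu-\tau\pi(\mu-\bar\mu)\big)\qquad(0\le\tau\le1).$$
Every $F_\tau$ vanishes on the fibers over points of $C$ near $\bar z$. For $\mu\in\Lambda(\bar z)$, the point $\mu^\tau=(1-\tau)\mu+\tau\bar\mu$ belongs to $\Lambda(\bar z)$. Since $\bar B\pi=0$,
$$DF_\tau(\bar z,\mu)=D\tilde F(\bar z,\mu^\tau).$$
If $\mu_0=0$, then $\mu^\tau_0=0$. Hence $DF_\tau(\bar z,\mu)$ is surjective on the vectors vertical at $(\bar z,\mu)$.

The surjectivity is uniform, because $\Lambda(\bar z)\times[0,1]$ and $(\Lambda(\bar z)\cap H)\times[0,1]$ are compact. So there is a subdivision of $[0,1]$ such that Lemma 2.8 applies to $F_\tau,F_{\tau'}$ for consecutive points $\tau,\tau'$. As the controlling set we take the segment joining the two derivatives. As the subspace we take the orthogonal complement, within the vertical vectors, of the vertical kernel of $DF_\tau$. Finitely many applications carry $F_0^{-1}(0)$ to $F_1^{-1}(0)$ near $\{\bar z\}\times\Lambda(\bar z)$, fixing the fibers over $C$.

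Finally, $F_1(z,s+t)$ does not depend on $t\in W$. Thus $F_1^{-1}(0)=Y\times W$, where $Y=\{(z,s):s\in W',\ F_1(z,s)=0\}$. The composite of the four steps is the required $\Theta$. ∎

Let $\Omega^*$ and $\Xi^*$ be the one-point compactifications of $\Omega$ and $\Xi$, each with a fixed metric. Since $\chi$ is proper, it extends to a continuous surjection $\Omega^*\to\Xi^*$ with $\chi^{-1}(\infty)=\{\infty\}$. Let $\Gamma$ be the group of compactly supported homeomorphisms of $\Omega$ that preserve $q$, extended to fix $\infty$. Distances between maps are supremum distances.

**Definition 2.11.** A compact set $A\subset\Xi^*$ is shrinkable if for every $\epsilon>0$ there is $g\in\Gamma$ such that
$$\operatorname{dist}(\chi g,\chi)<\epsilon,\qquad \operatorname{diam}g(\chi^{-1}(z))<\epsilon\quad(z\in A).$$

**Lemma 2.12.** *Every point $\bar z$ of a layer $C$ has a neighborhood in $C$ whose compact subsets are shrinkable.*

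*Proof:* Take $\Theta$ from Lemma 2.10. Reduce its domain so that the part with $\mu_0\ge0$ is relatively compact in $\Omega$. If $\beta(\bar z)=0$, reduce it further so that $\mu_0>0$ on it. Let $A\subset C$ be compact and so close to $\bar z$ that Lemma 2.10 (ii) holds and $\beta$ is constant on $A$.

Given $\eta>0$, use the distance in a chart about $\bar z$ to define the open set
$$\mathcal O_\eta=\{(y,t)\in\mathcal O:\|\chi\Theta^{-1}(y,t)-z(y)\|<\eta\}.$$
It contains the compact set $\Theta(\chi^{-1}(A))=\bigcup_{y\in A'}\{y\}\times T(y)$, where $A'\subset Y$ is compact. In particular, $T$ is upper semicontinuous on $A'$.

We first choose centers for the sets $T(y)$, as in Cellina's approximate selection theorem [5]. For each $y\in A'$ take an open neighborhood $U_y$ of $y$ and an open convex set $O_y$ such that
$$U_y\times O_y\subset\mathcal O_\eta,\qquad T(y')\subset O_y\quad(y'\in U_y\cap A').$$
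Choose $\delta>0$ so that every $\delta$-ball of $A'$ lies in some $U_y$. Take finitely many points $y_j\in A'$ and continuous functions $\theta_j\ge0$ on $Y$, vanishing outside the $\delta$-ball about $y_j$, with $\sum_j\theta_j=1$ on $A'$.

Pick $c_j\in T(y_j)$. If $\beta=1$, pick $c_j\in H$; this is possible because either $W\subset H$, or $W'\subset H$ and the fiber contains a point with $\mu_0=0$. Put $c(y)=\sum_j\theta_j(y)c_j$.

For $y\in A'$, the point $y$ and all $y_j$ with $\theta_j(y)>0$ lie in one $U_{y^*}$. Hence $c(y)$ and $T(y)$ lie in the convex set $O_{y^*}$. It follows that the compact set
$$\Delta=\{(y,\ t+r(c(y)-t)):y\in A',\ t\in T(y),\ 0\le r\le1\}$$
is contained in $\mathcal O_\eta$.

Let $b:Y\times W\to[0,1]$ be Lipschitz, equal to $1$ on $\Delta$, with compact support in $\mathcal O_\eta$. Let $g_\tau$ be the flow of
$$\dot y=0,\qquad\dot t=b(y,t)\,(c(y)-t).$$
It preserves $q$. It also preserves the sign of $s_0+t_0$. This is clear if $\beta=0$ or $W\subset H$, and in the remaining case $s_0=0$ and $\dot t_0=-bt_0$. Therefore $\Theta^{-1}g_\tau\Theta$, restricted to $\mu_0\ge0$ and extended by the identity, belongs to $\Gamma$.

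A point moved by $g_\tau$ and its image both lie in $\mathcal O_\eta$ and have the same $y$. So $\chi$ changes by less than $2\eta$ in the chart. On $\{y\}\times T(y)$, the map $g_\tau$ with $\tau\ge0$ is the homothety with center $c(y)$ and ratio $e^{-\tau}$. By uniform continuity on compact sets, taking first $\eta$ small and then $\tau$ large gives both inequalities of Definition 2.11. ∎

**Lemma 2.13.** *Let $A_0,A_1\subset\Xi^*$ be compact. If $A_0$ and all compact subsets of $A_1\setminus A_0$ are shrinkable, then so is $A_0\cup A_1$.*

*Proof:* Given $\epsilon>0$, choose $g_0\in\Gamma$ as in Definition 2.11 for $A_0$ and $\epsilon/2$. By compactness there is $\delta\in(0,\epsilon/2)$ such that $g_0(\chi^{-1}(U))$ has diameter less than $\epsilon$ whenever $U$ is a $2\delta$-ball centered in $A_0$.

The set $A_2=\{z\in A_1:\operatorname{dist}(z,A_0)\ge\delta\}$ is shrinkable. Choose $g_1\in\Gamma$ with $\operatorname{dist}(\chi g_1,\chi)<\delta$ that makes the fibers over $A_2$ so small that their images under $g_0$ have diameter less than $\epsilon$.

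Put $g=g_0g_1$. Then $\operatorname{dist}(\chi g,\chi)<\epsilon$, and the fibers over $A_2$ become smaller than $\epsilon$. If $\operatorname{dist}(z,A_0)<\delta$, then $g_1(\chi^{-1}(z))\subset\chi^{-1}(U)$ for a $2\delta$-ball $U$ centered in $A_0$. So $g(\chi^{-1}(z))$ also has diameter less than $\epsilon$. ∎

**Proof of Theorem 2.6:** Compact subsets of shrinkable sets are shrinkable. By Lemma 2.13, so are finite unions of shrinkable sets. Lemma 2.12 then shows that every compact subset of a layer is shrinkable. Starting from $\{\infty\}$ and applying Lemma 2.13 to the compact sets $\{\infty\}\cup C_1\cup\dots\cup C_j$ in turn, we find that $\Xi^*$ is shrinkable.

We now use Edwards' category proof of Bing's criterion [9], keeping track of $q$ and the boundary. Let $\mathcal E$ be the closure of $\{\chi g^{-1}:g\in\Gamma\}$ in the complete space of continuous maps $\Omega^*\to\Xi^*$. Let $\mathcal E_m\subset\mathcal E$ consist of the maps whose fibers all have diameter less than $1/m$. This set is open in $\mathcal E$.

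It is also dense. Given $g\in\Gamma$, choose $g'$ as in Definition 2.11 for $\Xi^*$ and a small $\epsilon$. The map $\chi g'^{-1}g^{-1}$ is within $\epsilon$ of $\chi g^{-1}$. Its fibers are the sets $gg'(\chi^{-1}(z))$, which are small because $g$ is uniformly continuous.

By Baire's theorem, injective maps $u\in\mathcal E$ approximate $\chi$ arbitrarily well. Each map $\chi g^{-1}$ is surjective, fixes $\infty$, and maps the compact set $\partial\Omega\cup\{\infty\}$ onto $\chi(\partial\Omega)\cup\{\infty\}$. These properties pass to uniform limits. Hence $u$ restricts to a homeomorphism $\Omega\to\Xi$ with $u(\partial\Omega)=\chi(\partial\Omega)$. It preserves $q$ because each $\chi g^{-1}$ does.

This proves (i), and (ii) follows from Lemma 2.7. Finally, $\chi(\partial\Omega)$ is the set of regular solutions having a multiplier with $\mu_0=0$. These are exactly the ones that violate Condition 2.3, which proves (iii). ∎

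## 3. The Regular Value Condition and Stability of the Solution Set

In this section we give a rank test for regularity and draw consequences of Theorem 2.6.

**Definition 3.1.** A finite partition $\mathcal S$ of $V$ into $C^1$ submanifolds is adapted if the following hold.

(a) On each $S\in\mathcal S$, the map $\rho^+$ is $C^1$ and takes values in one stratum of $K$.

(b) Let $S,S'\in\mathcal S$, let $Z_k\in S'$ tend to $Z\in S$, and let $\dot Z\in T_ZS$. Then there are $\dot Z_k\in T_{Z_k}S'$ with $\dot Z_k\to\dot Z$ and $D(\rho^+|_{S'})(Z_k)\dot Z_k\to D(\rho^+|_S)(Z)\dot Z$.

The face through $a\in\hat\Omega$ is obtained by keeping $Z$ in its member of $\mathcal S$, keeping the sign of $\mu_0$, and fixing $q$. The *regular value condition* holds at $a$ if the restriction of $\psi$ to this face has surjective derivative at $a$.

**Proposition 3.2.**

*(i) If $\mathcal S$ is adapted, the regular value condition is open in $\hat\Omega$ and implies regularity.*

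*(ii) For $K=S_+(n)$, the partition $\{S_{r,s}(n)\}$ is adapted and $\mathcal D=\partial\rho^+$. The same holds, with product partitions, for products of semidefinite cones and a Euclidean space.*

*(iii) Let $K$ be semialgebraic, or definable in an o-minimal structure, with definable strata. For every finite $m\ge1$ there is an adapted partition whose members, and the restrictions of $\rho^+$ to them, are of class $C^m$.*

*Proof:* (i) Openness follows from (b). For regularity we adapt the projection formula of [4]. Let $J_k\to J$ be as in Definition 1.3. We may assume that all $Z_k$ lie in one $S'$. By (a) and Lemma 1.2, $J_k$ agrees with $D(\rho^+|_{S'})(Z_k)$ on $T_{Z_k}S'$. By (b), $J$ agrees with $D(\rho^+|_S)(Z)$ on $T_ZS$.

Thus all members of $\mathcal J(a)$ agree, on the tangent space of the face, with the derivative of the restricted map. This tangent space is vertical. Take for $E$ a complement in it of the kernel of that derivative.

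(ii) Let $Z\in S_{r,s}(n)$. For $Z'$ near $Z$, let $u(Z')$ and $v(Z')$ be the parts of the spectral decomposition belonging to the $r$ largest eigenvalues and to the next $n-r-s$ eigenvalues. Both maps are analytic. Moreover $\rho^+=u+\rho^+\circ v$, and $v$ vanishes on $S_{r,s}(n)$. This gives (a).

The sets $S_{r,s}(n)$ are orbits under congruence, so $\dot Z=AZ+ZA^T$ for some matrix $A$. Put $\dot Z_k=AZ_k+Z_kA^T$. Since $\rho^+$ is nonexpansive,
$$\|D(\rho^+|_{S'})(Z_k)\dot Z_k-Du(Z_k)\dot Z_k\|\le\|Dv(Z_k)\dot Z_k\|\to\|Dv(Z)\dot Z\|=0.$$
This gives (b).

Finally, $u=\rho^\sharp$ near $Z$, while $u=\rho^+$ near $Z-\epsilon I$ for small $\epsilon>0$. Hence $J^\sharp(Z)\in\partial\rho^+(Z)$, and $\mathcal D=\partial\rho^+$ follows by upper semicontinuity. Products are treated block by block.

(iii) The graph of $\rho^+$ is definable. By [8], it has a finite $C^m$ Whitney stratification compatible with the preimages of the strata of $K$. Since $\rho^+$ is Lipschitz, each stratum of the graph projects diffeomorphically onto a $C^m$ submanifold of $V$. These projections form $\mathcal S$, and (b) is Whitney's condition (a). ∎

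In case (ii), multiplying $(G,\mu)$ by a positive number preserves the faces. At a point with $\mu_0>0$ we may therefore drop the last equation of $\psi$ and set $\mu_0=1$ when testing the regular value condition. The remaining map is the one used in [15], with the parameter $p$ added. For classical nonlinear programs the test becomes the cellwise regular value condition of [13].

**Theorem 3.3.** *Let $K$ and $\mathcal S$ be as in Proposition 3.2 (ii) or (iii), and let $Q$ be a point.*

*(i) Let $f,h$ be $C^2$. Consider the Fritz John solutions that satisfy Condition 2.2 and at all of whose multipliers the regular value condition holds. They form a topological $d$-manifold, open in $\hat\Xi$ and homeomorphic to its preimage in $\hat\Omega$. Its boundary consists of its points that violate Condition 2.3.*

*(ii) Let $f,h$ be $C^{d+2}$. We can choose $\mathcal S$ and $\gamma$ so that, for almost all $(A_0,\dots,A_\ell,b)\in V^{1+\ell}\times\mathbf R^\ell$, the family with data*
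$$f+A_0\bullet X,\qquad h_i+A_i\bullet X-b_i\quad(1\le i\le\ell)$$
*satisfies the regular value condition on all of $\hat\Omega$. For these families, (i) describes all Fritz John solutions satisfying Condition 2.2.*

*Proof:* (i) By Proposition 3.2 (i) and Lemma 2.4, the set in question is an open subset of $\Xi$. The proof of Theorem 2.6 is unchanged if $\Xi$ is replaced by an open subset and $\Omega$ by its preimage.

(ii) Take $\mathcal S$ of class $C^m$ with $m\ge\max\{d+1,\dim V\}$. By Sard's theorem, choose $\gamma>0$ to be a regular value of $Z\mapsto Z^-\bullet(Z^+-X^\circ)$ on every member of $\mathcal S$.

Restrict $\psi$ to a face and regard $(A_0,\dots,A_\ell,b)$ as additional variables. At a zero we have $\mu\ne0$, since $\mu=0$ would force $Z^-=0$ and $\gamma=0$. Hence variations of the additional variables generate all variations of the first two components of $\psi$, and leave the third unchanged. The third component has nonzero derivative along the face: we vary $\mu_0$ if $\mu_0>0$, and use the choice of $\gamma$ if $\mu_0=0$.

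The extended map is thus a $C^{d+1}$ submersion at its zeros. There are finitely many faces, each of dimension at most $N+d$. The parametric transversality theorem gives the assertion. ∎

We turn to stability. A continuous map to $Q$ is a topological submersion if it is locally equivalent, over $Q$, to the projection of a product. Siebenmann [17, Section 6] proved that a proper topological submersion between metrizable spaces, whose fibers are manifolds with boundary, is a locally trivial bundle.

**Corollary 3.4.** *Let $K$ be as in Theorem 2.6.*

*(i) Let $\bar z$ be a regular solution of a $d$-parameter family. Embed the family, as $q=0$, in any $C^2$ family with $q\in\mathbf R^e$. Near $(\bar z,0)$, the projection $\hat\Xi\to\mathbf R^e$ is a topological submersion with $d$-dimensional manifolds, possibly with boundary, as fibers.*

*(ii) If all Fritz John solutions are regular and $\hat\Xi\to Q$ is proper, then it is a locally trivial bundle. If $Q$ is connected, the solution sets for different $q$ are homeomorphic.*

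*Proof:* Regularity involves only vertical vectors, so $(\bar z,0)$ is regular. Apply Theorem 2.6 (ii) and Siebenmann's theorem. ∎

For $d=0$, part (i) says that a locally unique solution persists and moves continuously. This is the conclusion of strong stability along the deformation. For general $d$, it is the solution manifold that persists.

The next corollary shows that the logarithmic barrier preserves the topology of the solution set, even where multipliers are not unique.

**Corollary 3.5.** *Let $K=S_+(n)$, let $Q$ be a point, and let $P$ and the set of feasible pairs $(X,p)$ be compact. Suppose that Condition 2.3 holds at every feasible pair and that the regular value condition holds on $\hat\Omega$. Then, for all small $\epsilon>0$, $\Xi$ is homeomorphic to the set of pairs $(X,p)$ such that $X$ is positive definite and stationary for*
$$\text{minimize } f(X,p)-\epsilon^2\log\det X\quad\text{subject to } h(X,p)=0.$$

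*Proof:* We use the Chen-Harker-Kanzow-Smale smoothing
$$\Phi_\epsilon(Z)=\tfrac12\big(Z+(Z^2+4\epsilon^2I)^{1/2}\big)=\int_{\mathbf R}(Z-\epsilon sI)^+\,\frac{2\,ds}{(s^2+4)^{3/2}}.$$
The integral formula is checked on eigenvalues. Its weight is a probability density with finite first moment, so $\Phi$ is jointly Lipschitz in $(Z,\epsilon)$. With $X=\Phi_\epsilon(Z)$, put
$$\psi^\epsilon(Z,\lambda,p)=\Big(D_Xf(X,p)+\sum_i\lambda_iD_Xh_i(X,p)+Z-X,\ \ h(X,p)\Big).$$
The zero set of $\psi^0$ is homeomorphic to $\Omega$ by rescaling the multipliers. For $\epsilon\ne0$ we have $Z-X=-\epsilon^2X^{-1}$. By Condition 2.2, the zero set of $\psi^\epsilon$ is then homeomorphic to the barrier solution set.

Let $\dot Z$ be tangent at $Z$ to its member $S$ of the partition. By the proof of Proposition 3.2 (i) and dominated convergence,
$$\frac{\Phi_\epsilon(Z'+\tau\dot Z)-\Phi_\epsilon(Z')}{\tau}\to D(\rho^+|_S)(Z)\dot Z\qquad\big((Z',\epsilon,\tau)\to(Z,0,0)\big).$$
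The regular value condition and Clarke's theorem now show that the total zero set projects to $\epsilon$ as a topological submersion near each zero with $\epsilon=0$. Its fibers there are $d$-manifolds.

The projection is proper for small $|\epsilon|$. Indeed, $(X,p)$ stays in a compact set. Suppose that $(\lambda,Z-X)$ were unbounded along a sequence with $\epsilon\to0$. Since $X\bullet(Z-X)=-n\epsilon^2$, a normalized limit would be a Fritz John multiplier with $\mu_0=0$, contrary to Condition 2.3.

By Siebenmann's theorem, the zero sets for small $|\epsilon|$ are homeomorphic. Theorem 2.6 (i) completes the proof. ∎

**Example 3.6.** Minimize $t$ subject to
$$X=tI-\begin{pmatrix}p_1&p_2\\p_2&-p_1\end{pmatrix},\qquad X\in S_+(2).$$
The stationary solutions form the cone $t=\|p\|$. The regular value condition holds, because variations of $(t,p)$ span $S(2)$ and the equation $\operatorname{tr}G=-1$ is regular under scaling. Over the vertex, the multipliers form the disk $\{G:-G\in S_+(2),\ \operatorname{tr}G=-1\}$. Thus $\chi$ itself need not be injective in Theorem 2.6.

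**Example 3.7.** Condition 2.2 cannot be omitted. Let $K=V=\mathbf R^2$, $f=p_1x_1+p_2x_2$ and $h=\frac12\|x\|^2-p_3$. On $\hat\Omega$ we have $\mu_0=\gamma$, and the derivative of $\psi$ in $(\mu_0,p)$ is surjective. So every point of $\hat\Omega$ is regular. But $\hat\Xi$ is homeomorphic to $\{p_1x_2=p_2x_1\}\subset\mathbf R^4$. This is a cone over a torus, and it is not a manifold at its vertex.

## 4. Conclusions

For a stratified convex set $K$ with interior points and any number of parameters, the regular Fritz John solutions form a topological manifold. Its boundary is the part where the Mangasarian-Fromovitz condition fails. The projection that forgets the multipliers need not be a homeomorphism, but it is a limit of homeomorphisms. For NSDP, regularity follows from independent equality gradients and a rank test on the manifolds $S_{r,s}(n)$.

Our conditions are sufficient ones, and we do not claim that they are necessary. The finite stratification of $K$ is used both to make the fibers parallel and to shrink them in finitely many stages. This leaves the following question.

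**Problem 4.1.** Does Theorem 2.6 hold for every closed convex set with interior points, when regularity is defined with $\partial\rho^+$ in place of $\mathcal D$?
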